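# Coordinate-convex sharing of a buffer among parallel queues: a convex free boundary and the memory cost of simple policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $I$ parallel M/M/1 queues that keep their tasks in one buffer of $b$ slots, under long-run average holding and rejection costs. Foschini and Gopinath conjectured that the best coordinate-convex admission policy is *simple*, that is, given by upper bounds on the total queue lengths of groups of classes.

We show that in heavy traffic, for every $I$, a convex admission region is asymptotically optimal among coordinate-convex policies. Without holding costs, a convex region with $I-1$ extra slots matches every coordinate-convex policy, for all rates and all $b$. Polyhedra do not suffice. In a certain critically loaded system with many classes, policies defined by a bounded number of linear inequalities need a fixed percentage of extra memory as $b\to\infty$.

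Without holding costs, however, a simple policy with $O(b+I)$ slots matches any coordinate-convex policy with $b$ slots, with an absolute constant. With $O(b\log\log(1/\varepsilon)+I)$ slots, one matches any Markov policy, push-out included, whose loss probabilities are at least $\varepsilon$. The last order is sharp.

## 1. Introduction

We consider admission control for $I$ classes of tasks that compete for a finite buffer. Each class has its own server, and each task occupies one slot. A decision maker admits or rejects arrivals so as to minimize holding and rejection costs. Examples are virtual machines with separate processors and a common memory pool, and the output ports of a shared-memory switch.

Our starting point is the work of Shifrin [13], which follows Atar and Shifrin [1] and treats a shared buffer with a single server. In heavy traffic the state there collapses to the workload. Admission is governed by one Harrison–Taksar free boundary point [7], and the queue lengths move along edges of the simplex of feasible states. With a server for each class there is no such collapse. The free boundary is then a hypersurface in the simplex, and we ask whether it still has a finite linear description.

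The classical policies for this model are the *coordinate-convex* (CC) ones, which admit a task whenever the new state lies in a prescribed lower set. They include the sharing schemes of Kamoun and Kleinrock [9]. Foschini and Gopinath [6] found the form of the best CC policy for up to three classes. They conjectured that in general it is *simple*, meaning that it is cut out by upper bounds on sums of queue lengths. Cidon, Georgiadis, Guérin and Khamisy [4] recorded the conjecture as unproved. They solved the problem with push-out, where stored tasks may be discarded, for two classes and for identical classes.

We prove three results.

1. *Convexity* (Theorems 3.1 and 4.1). In heavy traffic the optimal CC cost converges to the value of a free boundary problem. This problem has a convex solution, whose lattice points form a policy that is asymptotically optimal (AO) among CC policies. Without holding costs, and at arbitrary rates, a convex policy with $b+I-1$ slots is at least as good as every CC policy with $b$ slots.

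2. *No finite linear description* (Theorem 5.1). For a critically loaded system with a large fixed number of classes, no polytope solves the free boundary problem. Policies given by a bounded number of linear inequalities, with any coefficients, therefore waste a positive fraction of a large buffer. In particular the conjectured form fails at leading order.

3. *The cost of simplicity* (Theorem 6.1). Without holding costs, simple policies need at most $320(b+I)$ slots to match the best CC policy with $b$ slots, for all rates and rejection costs. Against general Markov policies with loss probabilities at least $\varepsilon$, the term $b$ is multiplied by $\log\log(1/\varepsilon)$. In the worst case no CC policy avoids this factor.

Two earlier convexity results are close to the first item. Jordan [8] proved convexity of the optimal CC policy in a continuous approximation of loss networks, where admitted tasks do not queue. With queueing, the cost contains a surface term. For zero drift and no holding cost, our limit problem is an anisotropic Cheeger problem, and convex solutions of such problems are known from [3, 10]. Our proof allows drifts and holding costs. It iterates one-dimensional operations that preserve convexity by Prékopa's theorem [12], in the spirit of the Brascamp–Lieb proof that ground states are log-concave [2].

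*Notation.* Let $\mathcal I=\{1,\dots,I\}$, and let $e^{(i)}$ be the unit vectors. Write $x(S)=\sum_{i\in S}x_i$, $\|x\|=\sum_i|x_i|$ and $\Delta_m=\{x\ge0:\|x\|\le m\}$, the dimension being clear from the context. A subset $A$ of the orthant, or of its lattice, is *lower* if $x\in A$ and $0\le y\le x$ imply $y\in A$. Lower sets are taken to be bounded and Borel.

The *face* $A^i$ is the slice of $A$ at $x_i=0$, which is also its projection along $e^{(i)}$. The *extent* of $A$ in direction $i$ is $\ell_i(A)=\sup_{x\in A}x_i$. A nonempty zero-dimensional face has measure one. A *body* is a compact convex lower set with nonempty interior. A body whose extents are all at least $\eta$ contains $\Delta_\eta$.

Section 2 presents the models. Section 3 treats the free boundary problem, and Section 4 turns its solution into a policy. Section 5 gives the non-polyhedral example. Section 6 is devoted to simple policies, and Section 7 concludes.

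## 2. Queueing and diffusion models

Class $i$ has Poisson arrivals of rate $\lambda_i>0$ and an exponential server of rate $\mu_i>0$, all independent. Put $\rho_i=\lambda_i/\mu_i$. With $b\ge1$ slots, the vector $X$ of numbers of tasks present lies in $\mathbb Z_+^I\cap\Delta_b$.

At each arrival, a *Markov policy* decides from the state and the arriving class whether to admit the task and whether to discard a stored one. A discarded task counts as rejected. Policies are evaluated in a stationary distribution. Let $\varepsilon_i$ be the fraction of class-$i$ tasks that are rejected. Given $h_i\ge0$ and $r_i>0$, the cost is $h\cdot\mathbb EX+\sum_ir_i\lambda_i\varepsilon_i$. By flow balance,
$$\rho_i(1-\varepsilon_i)=\mathbb P(X_i>0).\tag{1}$$
Hence, up to a constant that does not depend on the policy, the cost equals
$$J=h\cdot\mathbb EX+\sum_ic_i\,\mathbb P(X_i=0),\qquad c_i=r_i\mu_i.\tag{2}$$

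**Definition 2.1.** A *CC policy with $b$ slots* is a nonempty lower set $\Omega\subset\mathbb Z_+^I\cap\Delta_b$. It admits a class-$i$ task in state $x$ if and only if $x+e^{(i)}\in\Omega$, and it never discards. The policy is

- *convex* if $\Omega$ is the set of lattice points of a convex set;
- *$K$-linear* if $\Omega$ is cut out of $\mathbb Z_+^I\cap\Delta_b$ by at most $K$ inequalities $w\cdot x\le v$, with $w\in\mathbb R^I$;
- *simple* if $\Omega$ is cut out by inequalities $x(S)\le v_S$, $S\subset\mathcal I$.

Simple policies are $2^I$-linear. By reversibility [11], the stationary distribution of a CC policy is proportional to $\rho^x=\prod_i\rho_i^{x_i}$ on $\Omega$.

For heavy traffic we use the scaling of [1, 13]. The $n$-th system has $\lfloor b\sqrt n\rfloor$ slots, where $b>0$ is now real, and rates
$$\lambda_i^n=n\mu_i+\sqrt n\,\hat\lambda_i+o(\sqrt n),\qquad \mu_i^n=n\mu_i+\sqrt n\,\hat\mu_i+o(\sqrt n).$$
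Thus $\sqrt n\log\rho_i^n\to a_i:=(\hat\lambda_i-\hat\mu_i)/\mu_i$. Let $J^n$ be the cost (2) of this system divided by $\sqrt n$, and let $V^n$ be its minimum over CC policies. A sequence of CC policies is *AO* if $J^n(\Omega^n)-V^n\to0$.

To state the limit problem, let $\nu(dx)=e^{a\cdot x}dx$, and use the same symbol for the corresponding measure on each coordinate hyperplane. For a lower set $A$ of positive volume put
$$\bar J(A)=\frac{\int_Ah\cdot x\,d\nu+\sum_ic_i\,\nu(A^i)}{\nu(A)},\qquad V=\inf_{A\subset\Delta_b}\bar J(A).\tag{3}$$
One may think of $\nu$, restricted to $A$, as the stationary law of a Brownian motion reflected in $A$. We do not use this interpretation. For $I=1$, (3) is the choice of a single rejection level, as in [7] but with average cost.

## 3. The free boundary problem

**Theorem 3.1.** *For all $I$, $b>0$, $a\in\mathbb R^I$, $h\in[0,\infty)^I$ and $c\in(0,\infty)^I$, the infimum in (3) is attained by a body.*

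Let $Q=[0,b]^I$, and let $\mathcal C$ be the set of continuous, convex, nondecreasing functions on $Q$. Fix $\tau>0$. Given $i$, write $x=(s,y)$ with $s=x_i$. For $u\in\mathcal C$, let $\gamma_i(y)$ be the unique solution of
$$\int_0^b\big(\gamma_i(y)-u(s,y)\big)^+e^{a_is}\,ds=\tau c_i,\tag{4}$$
and put $\Gamma_iu=\max(u,\gamma_i)$. In words, $\Gamma_i$ pours the same amount of water on the graph of $u$ along every line in direction $i$.

**Lemma 3.1.** *$\Gamma_i$ maps $\mathcal C$ into itself and is nonexpansive in the supremum norm.*

*Proof.* The solution of (4) is monotone in $u(\cdot,y)$ and commutes with the addition of constants. So $\Gamma_i$ is nonexpansive, and $\gamma_i$ is continuous and nondecreasing.

The set $\{(s,v,y,\gamma):(s,y)\in Q,\ u(s,y)\le v\le\gamma\}$ is convex, so its indicator times $e^{a_is}$ is log-concave. Marginals of log-concave functions are log-concave [12]. Integrating over $(s,v)$ shows that
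$$(y,\gamma)\mapsto\int_0^b(\gamma-u(s,y))^+e^{a_is}ds$$
is log-concave. The set where this function is at least $\tau c_i$ is therefore convex, and that set is the epigraph of $\gamma_i$. ∎

For nonnegative $\varphi\in\mathcal C$, let $\bar J_\varphi$ be the functional (3) with $\varphi(x)$ in place of $h\cdot x$.

**Lemma 3.2.** *The infimum of $\bar J_\varphi$ over lower subsets of $Q$ equals its infimum over bodies in $Q$.*

*Proof.* By Lemma 3.1, the map $u\mapsto(\tau\varphi+\sum_i\Gamma_iu)/(\tau+I)$ is a contraction of the closed set $\mathcal C$. Let $u$ be its fixed point, and put $q_i=(\gamma_i-u)^+/\tau$. Then
$$u=\varphi+\sum_iq_i,\qquad \int_0^bq_i(s,y)e^{a_is}ds=c_i\quad\text{for all }y.\tag{5}$$
Since $q_i$ is nonincreasing in $x_i$, its value at $(b,\dots,b)$ is at most $c_i/\int_0^be^{a_is}ds$. The maximum of $u$ is attained at that corner. Hence $0\le q_i\le u\le M$, with $M$ independent of $\tau$. In particular,
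$$\gamma_i(y)\le u(0,y)+M\tau.\tag{6}$$

For any lower $A\subset Q$, (5) gives $\int_Aq_i\,d\nu\le c_i\nu(A^i)$. Therefore
$$\bar J_\varphi(A)\ge\frac1{\nu(A)}\int_Au\,d\nu\ge u(0).\tag{7}$$

Now take the body $A=\{u\le u(0)+\sqrt\tau\}$, with $\tau$ so small that $\theta=1-M\sqrt\tau>0$. If $y\in\theta A^i$, convexity gives $u(0,y)\le u(0)+\theta\sqrt\tau$. By (6), $\gamma_i(y)\le u(0)+\sqrt\tau$, so $q_i(\cdot,y)$ vanishes outside $A$. It follows that
$$\int_Aq_i\,d\nu\ge c_i\,\nu(\theta A^i)\ge\kappa_\tau c_i\,\nu(A^i),\qquad\kappa_\tau=\theta^{I-1}e^{-(1-\theta)b\|a\|}\le 1.$$
By (5), $\kappa_\tau\bar J_\varphi(A)\le u(0)+\sqrt\tau$. Since $\kappa_\tau\to1$ as $\tau\to0$, comparison with (7) proves the lemma. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 to $\varphi_L(x)=h\cdot x+L(\|x\|-b)^+$, $L=1,2,\dots$. This gives bodies $A_L\subset Q$ with $\bar J_{\varphi_L}(A_L)\le V+1/L$. Since
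$$\nu(A_L)\le\nu(A_L^i)\int_0^{\ell_i(A_L)}e^{a_is}ds,$$
their extents are bounded away from zero. By Blaschke's selection theorem, a subsequence converges in the Hausdorff metric to a body $A$. The faces converge too, and by convexity so do all the integrals in (3). Hence $\bar J(A)\le V$. Moreover $\int_A(\|x\|-b)^+d\nu=0$, so $A\subset\Delta_b$. ∎

## 4. A nearly optimal policy

**Theorem 4.1.**

*(i) For all rates and costs and every integer $b\ge1$, there is a convex policy $\Omega'$ with $b+I-1$ slots such that $J(\Omega')\le J(\Omega)+\|h\|$ for every CC policy $\Omega$ with $b$ slots. In particular, $J(\Omega')\le J(\Omega)$ when $h=0$.*

*(ii) In heavy traffic, $V^n\to V$. If $A$ is a body that attains $V$, then the convex policies $\Omega^n=\sqrt nA\cap\mathbb Z^I$ are AO.*

*Proof.* (i) Let $\Omega$ be a best CC policy with $b$ slots. Put $a_i=\log\rho_i$ and $\omega_i=\int_0^1e^{a_is}ds$. Consider (3) with these drifts, with weights $c_i\omega_i$, and with domain $\Delta_{b+I}$.

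The lower set $\tilde\Omega=\Omega+[0,1)^I$ lies in this domain. The cell at $x$ has measure $\rho^x\prod_j\omega_j$. If $x_i=0$, the cell contributes $c_i\rho^x\prod_j\omega_j$ to the $i$-th face term. Therefore
$$\bar J(\tilde\Omega)\le J(\Omega)+\|h\|.\tag{8}$$
By Theorem 3.1 there is a body $A\subset\Delta_{b+I}$ with $\bar J(A)\le\bar J(\tilde\Omega)$.

For $\xi\in(0,1)^I$ let $\Omega_\xi=\{x\in\mathbb Z_+^I:x+\xi\in A\}$. Unless it is empty, this is a convex policy with $b+I-1$ slots. Integrate against $e^{a\cdot\xi}d\xi$. The three sums
$$\sum_{x\in\Omega_\xi}\rho^x,\qquad\sum_{x\in\Omega_\xi}\rho^x\,h\cdot x,\qquad\sum_{x\in\Omega_\xi,\ x_i=0}\rho^x$$
give, respectively, exactly $\nu(A)$, at most $\int_Ah\cdot x\,d\nu$, and $\nu(A\cap\{x_i<1\})\le\omega_i\nu(A^i)$. Hence $J(\Omega_\xi)\le\bar J(A)$ for some nonempty $\Omega_\xi$.

(ii) Riemann sums give $J^n(\sqrt nA\cap\mathbb Z^I)\to\bar J(A)=V$.

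For the lower bound, apply (8) to an optimal CC policy of the $n$-th system, and shrink $\tilde\Omega$ by the factor $\sqrt n+I/b$. The result is a lower subset of $\Delta_b$. Its cost is at most $V^n+\|h\|/\sqrt n$ in a problem (3) whose drifts tend to $a$, and whose holding costs and weights equal $h_i$ and $c_i$ up to factors $1+o(1)$. The domain is bounded and all terms in (3) are nonnegative. So replacing these parameters by their limits changes the cost by a factor $1+o(1)$, uniformly over sets. Thus $V\le\liminf V^n$. ∎

## 5. A free boundary that is not polyhedral

**Theorem 5.1.** *There is a system with $\lambda_i=\mu_i$, $r_i=1$ and $h_i=0$ for all $i$, with the following properties.*

*(i) No polytope attains the infimum in (3), taken with $a=0$.*

*(ii) For every $K$ there is $\eta>0$ such that, for all large $b$, every $K$-linear policy with at most $(1+\eta)b$ slots has a higher rejection rate than the best CC policy with $b$ slots. With $\lambda_i^n=\mu_i^n=n\mu_i$, no sequence of $K$-linear policies is AO.*

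The idea is that two classes with slow fluctuations can share a reserve that each would otherwise need alone. This makes the optimal set deviate from a certain hyperplane. We show that it leaves this hyperplane tangentially, which a polytope cannot do.

### 5.1 Slices of an optimal set

Throughout this section $a=0$ and $h=0$. For $T\subset\mathcal I$ and a lower set $A\subset\mathbb R_+^T$, put
$$P_T(A)=\sum_{i\in T}c_i\operatorname{vol}(A^i),\qquad\bar J_T(A)=\frac{P_T(A)}{\operatorname{vol}(A)},\qquad\Phi_T(A)=\operatorname{vol}(A)-P_T(A).$$
The functional $\Phi_T$ is a signed measure, with its negative part carried by the coordinate hyperplanes.

Let $k(T)=\inf_{A\subset\Delta_1}\bar J_T(A)$. Since $\bar J_T(\theta A)=\bar J_T(A)/\theta$, the infimum over $\Delta_m$ is $k(T)/m$. Hence
$$\Delta_m\text{ contains a lower set with }\Phi_T>0\iff m>k(T).\tag{9}$$
Taking products of suitably scaled sets gives, for disjoint $T$ and $T'$,
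$$\sqrt{k(T\cup T')}\le\sqrt{k(T)}+\sqrt{k(T')}.\tag{10}$$

Call $A$ a *maximizer in $Y$* if it maximizes $\Phi_T$ among the lower subsets of $Y$, the empty set included. Call $A$ *stable* if it is a maximizer in itself. A stable set has $\Phi_T\ge0$.

**Lemma 5.1.** *Let $|T|\ge2$, and let a body $A$ be a maximizer in a lower set $Y$. Fix $i\in T$, and denote slices at $x_i=s$ by a subscript $s$. Then every $A_s$ is a maximizer in $A^i\cap Y_s$, and is a body unless it is empty. Also, $\ell_i(A)\ge c_i$.*

*Proof.* Write $\Phi=\Phi_{T\setminus\{i\}}$ and $\ell=\ell_i(A)$. We use the identity
$$\Phi_T(A)=\int\Phi(A_s)\,ds-c_i\operatorname{vol}(A^i),$$
which holds for every lower set. The slices of $A$ are nested, convex, and Hausdorff continuous on $[0,\ell]$. So the total variation of $\Phi$ on the difference of two nearby nonempty slices is small.

We first show that $A_s$ is stable. Let $s<\ell$, and suppose that the supremum of $\Phi$ over lower subsets of $A_s$ is $\Phi(A_s)+3d$, with $d>0$. Choose $\eta>0$ so that the variation of $\Phi$ on $A_s\setminus A_{s+\eta}$ is less than $d$. Let $B\subset A_s$ come within $\delta<d$ of the supremum. For $s'>s$,
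$$\Phi(A_{s'}\cap B)-\Phi(A_{s'})=\Phi(B)-\Phi(A_{s'}\cup B).$$
This is always at least $-\delta$, and it is at least $d$ if $s'\le s+\eta$. Intersecting the slices above $s$ with $B$ therefore increases $\Phi_T$ when $\delta$ is small, a contradiction. Stability of $A_\ell$ follows by letting $s\uparrow\ell$. This also settles the claim for $s=0$.

Next let $s>0$, and suppose that the supremum of $\Phi$ over lower subsets of $A^i\cap Y_s$ is $\Phi(A_s)+3d$, with $d>0$. Choose $\eta\in(0,s)$ so that the variation of $\Phi$ on $A_{s-\eta}\setminus A_s$ is less than $d$. Let $B$ come within $\delta<d$ of this supremum. For $s'<s$,
$$\Phi(A_{s'}\cup B)-\Phi(A_{s'})=\Phi(B)-\Phi(A_{s'}\cap B)\ge-\delta.$$
For $s'\ge s-\eta$ this quantity is at least $d$, because $\Phi(A_s\cap B)\le\Phi(A_s)$. The set $A\cup([0,s]\times B)$ lies in $Y$ and has the same $i$-th face as $A$. For small $\delta$ it has larger $\Phi_T$, again a contradiction.

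Finally, we show by induction on $|T|$ that a stable body contains $\prod_j[0,c_j]$. In dimension one this is the inequality $\Phi_T\ge0$. In higher dimension, the slices $A_s$ with $s<\ell$ are stable bodies, so they contain $\prod_{j\ne i}[0,c_j]$. So does their intersection $A_\ell$, which is therefore a body. Slicing in another direction gives $\ell\ge c_i$. ∎

We will use two consequences. Let a body $A$ be a maximizer in $\Delta_m$. Its top slice in direction $i$ is a stable body in $\Delta_{m-\ell_i(A)}$, so
$$\ell_i(A)\le m-k(T\setminus\{i\}).\tag{11}$$
A slice cannot be empty if it competes with a set of positive $\Phi$. Thus, for a lower set $B$,
$$B\subset A^i\cap\Delta_y\ \text{ and }\ \Phi_{T\setminus\{i\}}(B)>0\quad\Longrightarrow\quad\ell_i(A)\ge m-y.\tag{12}$$

### 5.2 The example

Take classes $1,2,3$ and a set $R$ of $N$ further classes. With $t=1/10$, let $\lambda_i=\mu_i=c_i$, where
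$$c_1=H,\qquad c_2=c_3=t^2,\qquad c_i=2/N^2\quad(i\in R).$$
We will choose $N$ first and then $H$. Put
$$T=R\cup\{3\},\qquad U=R\cup\{2,3\},\qquad k=k(T),\qquad m_0=k(U).$$
By symmetry, $k(R\cup\{2\})=k$.

**Lemma 5.2.** *For large $N$ we have $m_0-k<1/5$, while every body $A\subset\Delta_k$ in $\mathbb R_+^T$ with $\bar J_T(A)=1$ has $\ell_3(A)>1/5$.*

*Proof.* Limits are taken as $N\to\infty$. Put $z=1+t$.

The cube $[0,2/N]^R$ has $\bar J_R=1$. For each $\eta>0$, the law of large numbers shows that a fraction $1-o(1)$ of it lies in $\Delta_{1+\eta}$. Hence $k(R)\le1+o(1)$. Also $k(\{3\})=t^2$, and the set $[0,2]^2\cap\Delta_3$ gives $k(\{2,3\})\le24t^2/7$. By (10),
$$k\le z^2+o(1),\qquad m_0\le\big(1+t\sqrt{24/7}\big)^2+o(1).\tag{13}$$

For a lower bound, let $\xi$ be uniform on a lower set $A\subset\Delta_m$ of positive volume in $\mathbb R_+^T$. Let $L_i$ be the length of the segment of $A$ through $\xi$ in direction $i$. Then
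$$\frac{\operatorname{vol}(A^i)}{\operatorname{vol}(A)}\ge\mathbb E\frac1{L_i}\ge\frac1{2\mathbb E\xi_i}.$$
Put $Z=\xi(R)$ and $W=m-Z$, so that $W\ge L_3$. Split $\bar J_T(A)=J'+J''$ into the terms of $R$ and the term of class 3. We obtain
$$J'\ge\frac1{\mathbb EZ}\ge\frac{2z-\mathbb EZ}{z^2},\qquad J''\ge t^2\,\mathbb E\frac1W.$$
Adding these gives
$$\bar J_T(A)\ge2-\frac m{z^2}+\mathbb E\frac{(W-tz)^2}{z^2W}.\tag{14}$$
With $m=z^2$, this shows $k\ge z^2=1.21$. Since $(1+t\sqrt{24/7})^2<1.405$, the first claim follows from (13).

Now let $A\subset\Delta_k$ be a body with $\bar J_T(A)=1$. By (9), it is a maximizer in $\Delta_k$. By (13) and (14), $W\to tz$ and $Z\to z$ in probability, uniformly over such $A$. Hence $J''\ge t/z-o(1)$ and $J'\le1/z+o(1)$.

Let $\eta=10^{-3}$ and $\theta=1/z+\eta<1$. The lower set $A\cap\{x(R)\le z+\eta\}$ holds a fraction $1-o(1)$ of the volume of $A$, and its faces lie in those of $A$. By Fubini's theorem, for large $N$ one of its slices $B$ in direction 3 has $\bar J_R(B)<\theta$. Then
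$$\Phi_R(\theta B)>0,\qquad\theta B\subset A^3\cap\Delta_{\theta(z+\eta)},\qquad\theta(z+\eta)<1.003.$$
By (12), $\ell_3(A)\ge1.21-1.003>1/5$. ∎

### 5.3 Proof of Theorem 5.1

Fix $N$ as in Lemma 5.2, and let $d=|U|$. Choose $L$ so large that
$$\Phi_U(\Delta_L)\ge\tfrac12\operatorname{vol}(\Delta_L),\qquad L\ge2\,d!\,(k+1).$$
In particular $L>m_0$. By scaling, it suffices to prove (i) for $b=k(\mathcal I)$. Suppose that a polytope $D$ is optimal. Then $\bar J(D)=1$, and $D$ is a maximizer in $\Delta_b$.

*Step 1: the slices of $D$.* By (10), $b\le(\sqrt H+\sqrt{m_0})^2$. The $i$-th term of $\bar J(D)$ is at least $c_i/\ell_i(D)$. Therefore, for $i\ne1$,
$$\frac{c_i}{\ell_i(D)}\le1-\frac Hb\le1-\frac H{(\sqrt H+\sqrt{m_0})^2}.$$
Fix $H$ so large that this forces $\ell_i(D)\ge L$ for all $i\neq1$. Then $\Delta_L\subset D^1$.

Let $F_m$ be the slice of $D$ at $x_1=b-m$. By Lemma 5.1, $F_m$ is a maximizer in $\Delta_m$ for $m\le L$. It is nonempty for $m>m_0$ by (9), and for $m=m_0$ because $D$ is closed. So $F_m$ is a body for $m\in[m_0,L]$. On this interval define
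$$g(m)=m-k-\ell_2(F_m).$$
By (11), $g\ge0$. Since $D$ is a polytope, $g$ is continuous and piecewise linear.

*Step 2: $g(L)=0$.* We have $\operatorname{vol}(F_L)\ge\Phi_U(F_L)\ge L^d/(2\,d!)$. So every extent of $F_L$ is at least $L/(2\,d!)\ge k+1$, and $F_L\supset\Delta_{k+1}$. By (9) and (12), $\ell_2(F_L)\ge L-y$ for every $y>k$.

*Step 3: $g(m_0)>0$.* Otherwise the top slice of $F_{m_0}$ in direction 2 is a stable body in $\Delta_k$, and so has $\bar J_T=1$. Lemma 5.2 then gives $\ell_3(F_{m_0})>1/5>m_0-k$. This contradicts (11).

*Step 4: tangency.* Let $m\in(m_0,L]$ be the smallest zero of $g$. We show that $g(m-\delta)=o(\delta)$ as $\delta\downarrow0$. This is impossible for a piecewise linear function that is positive to the left of $m$, so it will prove (i).

Let $A$ be the top slice of $F_m$ in direction 2. It is a stable body in $\Delta_k$, so $\operatorname{vol}(A)=P_T(A)=:p$. Define
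$$A^\circ=\{x\in\mathbb R_+^T:x-x_ie^{(i)}\in A\text{ for all }i\in T\},\qquad B_y=A^\circ\cap\Delta_y,\qquad v(y)=\operatorname{vol}(B_y).$$
The lower polytope $A^\circ$ contains $A$ and has the same faces $A^i$. Thus $P_T(B_y)\le p$, with equality for $y\ge k$. The definition of $k$ gives $v(y)\le py/k$ for all $y>0$. Equality holds at $y=k$, because $B_k\supset A$.

Each inequality defining $A^\circ$ omits a coordinate, so no facet of $A^\circ$ has normal $(1,\dots,1)$. Hence $v$ is continuously differentiable, and $v'(k)=p/k$. It follows that
$$\bar J_T(B_{k+\eta})=\frac k{k+\eta}+o(\eta),\qquad\eta\downarrow0.\tag{15}$$

We claim that $B_{k+\eta}$ lies in the face $F_m^2$ for small $\eta$. Let $\ell=\ell_2(F_m)=m-k$. By (11) and Lemma 5.1, $\ell>m_0-k\ge\ell_2(F_{m_0})\ge c_2$. Take $\eta<\ell-c_2$, and add to $F_m$ the set $[0,\ell-\eta]\times B_{k+\eta}\subset\Delta_m$. The faces in directions $i\in T$ do not change. The face in direction 2 grows by $w=\operatorname{vol}(B_{k+\eta}\setminus F_m^2)$, and the volume grows by at least $(\ell-\eta)w$. Since $F_m$ is a maximizer, $w=0$. The claim follows, because $B_{k+\eta}$ is a body and $F_m^2$ is closed.

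Put $\beta=\delta/(m-m_0)$. The convex set $D$ contains the point $(b-m_0)e^{(1)}$. Together with the claim, this gives
$$(1-\beta)B_{k+\eta}\subset F_{m-\delta}^2.$$
Define $\eta=O(\delta)$ by $k/(k+\eta)=1-2\beta$, and set $\theta=\bar J_T(B_{k+\eta})+\delta^2$. By (15), $\theta=1-2\beta+o(\delta)$, which is at most $1-\beta$ for small $\delta$.

So $\theta B_{k+\eta}$ lies in $F_{m-\delta}^2$ and has $\Phi_T>0$. It also lies in $\Delta_y$ with $y=\theta(k+\eta)=k+o(\delta)$. By (12), $g(m-\delta)\le o(\delta)$. This proves (i).

*Step 5: the queueing system.* By Theorem 4.1(ii), the best CC policy with $b$ slots satisfies $bJ\to k(\mathcal I)$ as $b\to\infty$. If either assertion of (ii) fails, there are $K$-linear policies $\Omega_j$ with $b_j\to\infty$ slots and $\limsup b_jJ(\Omega_j)\le k(\mathcal I)$.

Write $\Omega_j=b_jD_j\cap\mathbb Z^I$, where $D_j\subset\Delta_1$ is a polytope defined by at most $K+I+1$ inequalities. Since $J(\Omega_j)\ge c_i/(\ell_i(\Omega_j)+1)$, the polytopes $D_j$ eventually contain a fixed simplex. They have boundedly many vertices, so a subsequence converges to a polytope $D$ with nonempty interior. Along it $\Omega_j/b_j\to D$ as well, and hence $D$ is lower. Counting lattice points gives $\bar J(D)\le k(\mathcal I)$, contrary to (i). ∎

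## 6. The memory cost of simple policies

By Theorem 5.1, simple policies may need extra memory of order $b$. We now show that this order is enough when $b\ge I$.

**Theorem 6.1.** *Let $h=0$ and $C=320$.*

*(i) For every CC policy with $b$ slots, there is a simple policy of no greater cost with at most $C(b+I)$ slots.*

*(ii) Let $0<\varepsilon\le1/4$. For every Markov policy with $b$ slots and $\min_i\varepsilon_i\ge\varepsilon$, there is a simple policy of no greater cost with at most $C\big(b\log_2\log_2(1/\varepsilon)+I\big)$ slots.*

*(iii) For each $I$ divisible by 4, there are a system and a policy as in (ii), with $b=I$ and $\log_2\log_2(1/\varepsilon)=3I$, such that every CC policy of no greater cost needs at least $bI/4$ slots.*

For the classes with $\rho_i<1$, let $Y_i$ be independent with $\mathbb P(Y_i\ge n)=\rho_i^n$, and let $m_i=\rho_i/(1-\rho_i)$ be their means. These are the stationary queue lengths with an infinite buffer. The next lemma says that, under a CC policy, a group that is rarely blocked is nearly independent of the other classes.

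**Lemma 6.1.** *Consider a CC policy and a set $S$ of classes with $\rho_i<1$. If the event $E$ is determined by $(X_i)_{i\notin S}$, then*
$$\mathbb P\big(E,\ X(S)\ge n\big)\ge\mathbb P(E)\,\mathbb P\big(Y(S)\ge n\big)-\sum_{i\in S}m_i\varepsilon_i.$$

*Proof.* Given the other coordinates, $(X_i)_{i\in S}$ has the law of $Y=(Y_i)_{i\in S}$ conditioned on a nonempty lower set $A$. The total variation distance between this law and that of $Y$ is $1-p$, where $p=\mathbb P(Y\in A)$.

The Efron–Stein inequality [5] bounds the variance of a function of independent variables by the sum of its expected variances in the single coordinates. Applied to the indicator of $A$, it gives
$$p(1-p)\le\sum_{i\in S}\mathbb P\big(Y\notin A,\ Y-Y_ie^{(i)}\in A\big)=\sum_{i\in S}m_i\,\mathbb P\big(Y\in A,\ Y+e^{(i)}\notin A\big).$$
Divide by $p$ and average over the other coordinates. Since Poisson arrivals see time averages, we get $\mathbb E(1-p)\le\sum_{i\in S}m_i\varepsilon_i$. ∎

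We also need an elementary observation. Let $G$ be $\mathbb Z_+$-valued, let $N$ and $w$ be positive integers, and suppose $\mathbb P(G\ge N)\le p\le1/2$. Then
$$\mathbb P(G=B\mid G\le B)\le2p/w\quad\text{for some }B\in\{N,\dots,N+w-1\}.\tag{16}$$
When $G=Y(S)$, the left side is the loss probability of each class of $S$ if these classes freely share a pool of $B$ slots.

*Proof of Theorem 6.1.* Fix a Markov policy with $b$ slots. Let $\pi_i$ be the law of $X_i$, and put $\beta_i=1-\pi_i(0)=\rho_i(1-\varepsilon_i)$. Counting level crossings gives
$$\pi_i(n+1)\le\rho_i\pi_i(n).\tag{17}$$
Summing over $n$ shows that $\varepsilon_i>0$, because (17) is strict at the top of the support.

If $\rho_i<1$, then $\pi_i$ is nonincreasing. Adding an independent uniform variable on $[0,1]$ to $X_i$ produces a density bounded by $\pi_i(0)$. Hence
$$1-\beta_i\ge\frac1{2b},\qquad\frac{\beta_i}{1-\beta_i}\le2\,\mathbb EX_i.\tag{18}$$

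Let $\delta_1=2^{-8}$ and $\delta_{j+1}=\delta_j^2$. Split the classes with $\rho_i<1$ into the groups
$$S_0=\{i:b\varepsilon_i>\delta_1\},\qquad S_j=\{i:\delta_j^2<b\varepsilon_i\le\delta_j\},\quad j\ge1.$$
We give a separate pool to each group and to each class with $\rho_i\ge1$, in such a way that its contribution to (2) does not increase. The resulting policy is simple. There are three cases.

**(I) A class with $\rho_i\ge1$.** By (17), $\pi_i$ is a mixture, over a random $L$, of the laws proportional to $\rho_i^n$ on $\{0,\dots,L\}$. Each of these has mean at least $L/2$. Its mass at zero is $\psi(L)=(\rho_i-1)/(\rho_i^{L+1}-1)$, read as $1/(L+1)$ when $\rho_i=1$. The function $\psi$ is convex and decreasing, so $\pi_i(0)\ge\psi(2\mathbb EX_i)$. Thus $\lceil2\mathbb EX_i\rceil$ slots suffice. Together these classes use at most $2b$ slots, plus one for each class.

**(II) The group $S_0$.** Put $\sigma_i=\min\{\rho_i,\,2\beta_i/(1+\beta_i)\}$, and let $G_i$ be independent with $\mathbb P(G_i\ge n)=\sigma_i^n$. By (18), $G=\sum_{i\in S_0}G_i$ has mean at most $4b$. Apply (16) with $N=8b$, $p=1/2$ and $w=256b$. This gives $B<264b$ with
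$$\theta:=\mathbb P(G=B\mid G\le B)\le\delta_1/b.$$
We have $\theta\le\varepsilon_i$ and $\theta\le(1-\beta_i)/2$ for $i\in S_0$. Therefore
$$\mathbb P(G_i>0\mid G\le B)=\sigma_i(1-\theta)\ge\beta_i.$$

Take independent thresholds $N_i\le\infty$ with $\mathbb P(N_i\ge n)=(\sigma_i/\rho_i)^n$. Then $\sigma^x=\rho^x\,\mathbb P(x_i\le N_i\text{ for all }i)$. So the law of $(G_i)$ given $G\le B$ is a mixture of the stationary laws of the simple policies
$$\{x:\ x(S_0)\le B,\ x_i\le N_i\text{ for all }i\in S_0\}.$$
One of these policies has cost at most $\sum_{i\in S_0}c_i\pi_i(0)$.

**(III) A group $S_j$, $j\ge1$.** Let $n_j$ be the largest integer $n$ with $\mathbb P(Y(S_j)\ge n)\ge2\delta_j^{1/4}$, and note that $2\delta_j^{1/4}\le\delta_j^{1/8}$. A sum of independent geometric variables has a log-concave distribution, so its tail is submultiplicative. Hence
$$\mathbb P\big(Y(S_j)\ge24(n_j+1)\big)\le\delta_j^3.$$
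Apply (16) with $w=\lceil2\delta_jb\rceil$. It yields a freely shared pool of at most $24(n_j+1)+2\delta_jb$ slots whose loss probability is at most $\delta_j^2/b$. This is less than $\varepsilon_i$ for every $i\in S_j$. Empty groups need no pool and have $n_j=0$.

The total number of slots is thus at most
$$267b+24I+24\sum_{j\ge1}n_j.\tag{19}$$

To bound the last sum, let $i\in S_j$ with $j\ge1$. By (18),
$$1-\rho_i=1-\beta_i-\rho_i\varepsilon_i\ge(1-2\delta_1)(1-\beta_i).$$
Also $\rho_i\le\beta_i/(1-\delta_1)$. Hence $m_i\le2\beta_i/(1-\beta_i)\le4\mathbb EX_i$, and
$$\sum_{i\in S_j}m_i\varepsilon_i\le4\delta_j.\tag{20}$$

*Proof of (i).* Let $p_j$ be the probability that $X(S_l)\ge n_l$ for all $1\le l\le j$, with $p_0=1$. We claim that $p_j\ge\delta_j^{1/2}$. By induction, $p_{j-1}\ge\delta_j^{1/4}$. Lemma 6.1 and (20) then give
$$p_j\ge2\delta_j^{1/2}-4\delta_j\ge\delta_j^{1/2}.$$
So all the groups reach their levels $n_j$ simultaneously with positive probability. Therefore $\sum_jn_j\le b$, and (19) proves (i).

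*Proof of (ii).* The numbers $d_n=\rho_i\pi_i(n)-\pi_i(n+1)$, $0\le n\le b$, are nonnegative by (17). For $\rho_i<1$ they satisfy
$$\sum_nd_n=\rho_i\varepsilon_i,\qquad\sum_n(n+1)d_n=(1-\rho_i)(m_i-\mathbb EX_i).$$
Hence $m_i-\mathbb EX_i\le(b+1)m_i\varepsilon_i$.

Drive the system and the infinite-buffer queues by the same Poisson processes, and let time tend to infinity. This couples the stationary laws so that $X_i\le Y_i$. By Markov's inequality and (20),
$$\mathbb P\big(Y(S_j)\ge2b+1\big)\le\mathbb P\big(Y(S_j)-X(S_j)\ge b+1\big)\le4\delta_j<2\delta_j^{1/4}.$$
So $n_j\le2b$. A nonempty $S_j$ has $\delta_j=2^{-2^{j+2}}\ge\varepsilon$, which implies $j\le\log_2\log_2(1/\varepsilon)$. Now (19) proves (ii).

*Proof of (iii).* Take $b=I$, $\mu_i=1$, $\rho_i=2^{-4^i}$ and $r_i=\rho_i^{-b-1}$. Admit every task for which there is room. When a task finds the buffer full, discard a task of the lowest class among the $b+1$ tasks at hand.

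Class $i$ then loses a task only when an arrival of class at least $i$ finds $b$ tasks of classes at least $i$. By the coupling above, the loss rate of class $i$ is at most
$$2\rho_i\,\mathbb P\Big(\sum_{l\ge i}Y_l\ge b\Big)\le2\rho_i^{b+1}\prod_{l>i}\mathbb E\rho_i^{-Y_l}\le4\rho_i^{b+1}.$$
So the rejection cost is at most $4I$. On the other hand, (1) and (17) give $\varepsilon_i\ge(1-\rho_i)\rho_i^b\ge2^{-2^{3I}}$. The policy is therefore as in (ii), with $\log_2\log_2(1/\varepsilon)=3I$.

Now consider a CC policy, with any number of slots, whose rejection cost is at most $4I$. Its loss probabilities satisfy $\varepsilon_i\le4I\rho_i^b$, so $m_i\varepsilon_i\le I\rho_i^b$. Let $p_i$ be the probability that $X_l\ge b/4$ for all $l\le i$. We claim that $p_i\ge\rho_i^{b/2}$. By induction, $p_{i-1}\ge\rho_i^{b/8}$, and Lemma 6.1 gives
$$p_i\ge\rho_i^{3b/8}-I\rho_i^b\ge\rho_i^{b/2}.$$
The last step uses $\rho_i\le1/16$ and $b=I\ge4$. Thus $p_I>0$, and the policy needs at least $bI/4$ slots. ∎

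## 7. Conclusion

When each class has its own server, the single free boundary point of [13] is replaced, within the coordinate-convex class, by the boundary of a convex body. For rejection costs, requiring convexity costs at most $I-1$ slots. Requiring a bounded number of linear constraints can cost a fixed fraction of the buffer. For $b\ge I$, simple policies cost at most a constant factor in memory, and a further factor of order $\log\log(1/\varepsilon)$ when compared with all Markov policies.

We have not optimized the constant 320, and we have not estimated the number of classes or the fraction $\eta$ in Theorem 5.1. That example uses widely different service rates. We do not know whether a polytope is always optimal in (3) when the classes are identical.
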